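# Intrinsic dimension and the cost of generating support vector machines with radial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the time needed to train a kernel support vector machine accurately when the observations have many features but low intrinsic dimension. Consider $n$ observations with $2\le m\le n$ features and doubling dimension $\kappa$, and any kernel that is a positive mixture of Gaussians. A deterministic interior-point method reaches accuracy $\varepsilon$ in $n\exp(O(\sqrt{\kappa L\log m}+\kappa\log L))$ operations, whatever the bandwidth. Here $L$ is logarithmic in $n$, $1/\varepsilon$, the penalty parameter, and the ratio of the largest to the smallest nonzero distance. For $m\ge\log^2n$, the time is $n^{1+o(1)}$ whenever $\kappa L\log m=o(\log^2n)$. Under the strong exponential time hypothesis this threshold is sharp: the Gaussian kernel requires nearly quadratic time once $\kappa L\log m/\log^2n$, $\kappa$, and $L/\log n$ exceed large constants.

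**Keywords** Support vector machines · Interior-point methods · Radial kernels · Doubling dimension · Fine-grained complexity

## 1 Introduction

A support vector machine (SVM) is trained by solving a convex quadratic program. When the Hessian has low rank, the Sherman–Morrison–Woodbury (SMW) formula makes each interior-point iteration linear in the number of observations (Ferris and Munson [9]; see also Fine and Scheinberg [10]). Gertz and Griffin [11] carried this approach to problems with hundreds of features by preconditioning the reduced system. They identified nonlinear kernels, and the Gaussian kernel in particular, as a remaining obstacle, and left the use of low-rank approximations for further research. A single approximation of low rank cannot suffice in general, because a kernel of small bandwidth has full numerical rank.

Several methods exploit other structure. Cipolla and Gondzio [4] use hierarchical matrices, and Wagner et al. [20] use fast Fourier summation. Gu et al. [13] prove an almost-linear bound for the Gaussian kernel with $O(\log n)$ features when the radius of the data is small in units of the bandwidth. In the other direction, conditional quadratic lower bounds for kernel problems hold already when the number of features is roughly logarithmic [2, 3, 13].

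It is widely hoped that data with many features escape these lower bounds because their intrinsic dimension is low. Ram et al. [16] use this idea for kernel summation to a fixed tolerance. Schäfer et al. [18] prove nearly linear bounds for factoring Green's function matrices on homogeneous point sets, and give numerical evidence that the intrinsic dimension governs the cost.

We determine how far low intrinsic dimension helps in training an SVM to high accuracy. Suppose, for illustration, that the penalty parameter, the inverse accuracy, and all ratios of nonzero distances are polynomial in $n$, and that $\log^2n\le m\le n$. If the doubling dimension $\kappa$ satisfies $\kappa\log m=o(\log n)$, we train in time $n^{1+o(1)}$ for every positive mixture of Gaussians. This covers arbitrary sets of bounded doubling dimension with $n^{o(1)}$ features. If $\kappa\log m$ is a large multiple of $\log n$, then the strong exponential time hypothesis implies that nearly quadratic time is needed for the Gaussian kernel at some inverse-polynomial accuracy. Thus it is the product $\kappa\log m$ that decides the cost.

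The results are stated in Sect. 2. In Sect. 3 we describe an interior-point method whose linear systems change rarely. Sections 4 and 5 construct a solver for those systems. The lower bound is proved in Sect. 6, and limitations are discussed in Sect. 7.

## 2 Support vector machines

Let $x_1,\dots,x_n\in\mathbb R^m$ be observations, possibly repeated, with labels $d_i\in\{-1,1\}$. Write $D=\operatorname{diag}(d)$, let $e$ be the vector of ones, and let $\|\cdot\|$ be the Euclidean or spectral norm. By a *radial kernel* we mean

$$\mathcal K(x,y)=\int_{[0,\infty)} \exp(-\gamma\|x-y\|^2)\,d\pi(\gamma),\tag{1}$$

where $\pi$ is a probability measure. These are exactly the normalized continuous functions of distance that are positive semidefinite in every dimension (Schoenberg [19]). They include the Gaussian, exponential, Matérn, and inverse multiquadric kernels of every bandwidth.

Let $K_{ij}=\mathcal K(x_i,x_j)=\langle\Phi(x_i),\Phi(x_j)\rangle$, where $\Phi$ is a feature map. For a penalty $\tau>0$, the training problem is

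$$\underset{w,\beta}{\text{minimize}}\quad \tfrac12\|w\|^2+\tau\sum_i\max\{0,\,1-d_i(\langle w,\Phi(x_i)\rangle-\beta)\},\tag{2}$$

and its dual is

$$\text{minimize}\quad q(v)=-e^Tv+\tfrac12v^TDKDv\quad\text{subject to}\quad d^Tv=0,\ \ 0\le v\le\tau e.\tag{3}$$

An *$\varepsilon$-solution* is a feasible point whose objective is within $\varepsilon\in(0,1]$ of the minimum. In (2) we represent $w$ as $\sum_iv_id_i\Phi(x_i)$.

The data have *doubling dimension* at most $\kappa\ge1$ if the observations within any distance $r$ of an observation can be covered by $2^\kappa$ balls of radius $r/2$ centered at observations. Iterating the definition shows that such a ball contains at most

$$(4r/r')^\kappa\tag{4}$$

observations with mutual distances greater than $r'$, for $r'\le r$. Let $\Delta$ bound the ratio of the largest to the smallest nonzero distance, and define the *precision parameter*

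$$L=2+\log\bigl(n\Delta(1+\tau)/\varepsilon\bigr).$$

The algorithm is given $\kappa$ and $\Delta$. It receives the kernel as a quadrature rule for (1), described below. For the Gaussian kernel this rule has one term.

**Theorem 1** *Let $2\le m\le n$. For every radial kernel, a deterministic algorithm computes $\varepsilon$-solutions of (2) and (3) in*

$$n\exp\Bigl(O\bigl(\sqrt{\kappa L\log m}+\kappa\log L\bigr)\Bigr)$$

*operations. The implied constant is absolute. The same bound holds for bit operations if the input numbers have $L^{O(1)}$ bits.*

Suppose that $m\ge\log^2n$ and $\kappa L\log m=o(\log^2n)$. Then $\log n\le L\le m$ for large $n$, so $\kappa\log L\le\kappa\log m=o(\log n)$, and the time is $n^{1+o(1)}$.

The converse uses the *orthogonal vectors conjecture*. It asserts that for every $\delta>0$ there is a $c$ such that no algorithm decides in time $O(N^{2-\delta})$ whether two sets of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair, one vector from each. The strong exponential time hypothesis implies this conjecture (Williams [21]; see [17, Conjecture 2.3]).

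**Theorem 2** *Assume the orthogonal vectors conjecture. For every $\delta>0$ there is a constant $C$ with the following property. Let $m$, $\kappa$, and $L$ be integer functions of $n$, computable in time $O(n)$, such that*

$$\log^2n\le m\le n,\qquad\kappa\ge C,\qquad L\ge C\log n,\qquad\kappa L\log m\ge C\log^2n .$$

*Then no algorithm finds an $\varepsilon$-solution of (3) in time $O(n^{2-\delta})$ on all instances with at most $m$ features, doubling dimension at most $\kappa$, and precision parameter at most $L$. This holds for the kernel $\exp(-\|x-y\|^2)$, with $\tau\le40$ and data of bounded diameter.*

The hard instances are rough at small scales. On smooth sets, the number of features enters only linearly.

**Corollary 1** *Fix integers $\kappa$ and $\nu\ge2\kappa^2$, and let $L=O(\log n)$. Suppose the data have diameter one and doubling dimension at most $\kappa$. Suppose also that they lie in the image of a $C^\nu$ map $[0,1]^\kappa\to\mathbb R^m$ whose partial derivatives of order $\nu$ have norms bounded independently of $m$ and $n$. Then, for any $m$ and any radial kernel, $\varepsilon$-solutions of (2) and (3) can be found in $m\,n^{1+O(\kappa/\sqrt\nu)}$ arithmetic operations for large $n$. The constant in the exponent depends only on the bound for $L/\log n$.*

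For the upper bounds, we call a number *moderate* if its magnitude is $e^{O(L)}$. Enlarging $L$ by a constant factor, we may assume that it exceeds any given absolute constant. We translate and scale the data, adjusting $\pi$, so that $x_1=0$ and the diameter lies in $[1/2,1]$. (If all observations coincide, the problem is trivial.)

If $1/\eta$ is moderate, then $K$ is approximated entrywise within $\eta$ by a positive sum of $O(L^2)$ Gaussians with moderate exponents. To see this, first move all mass of $\pi$ beyond $4\Delta^2\log(2/\eta)$ to that point. This changes each entry by at most $\eta/2$. Next apply Gauss quadrature for $\pi$, with $O(L)$ nodes, on $[0,1]$ and on each remaining interval $(4^{k-1},4^k]$. For $0\le r\le1$, the function $\gamma\mapsto e^{-\gamma r}$ has polynomial approximations converging at a uniform geometric rate on these intervals. On $[0,1]$ this follows from Taylor's theorem, and on the others from the bound $|e^{-\gamma r}|\le1$ in the right half-plane. The resulting rule depends on the data only through their scale and $\Delta$, and we regard it as input.

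It is convenient to remove the equality constraint and work with

$$\text{minimize}\quad\tfrac12\alpha^TM\alpha+c^T\alpha\quad\text{subject to}\quad l\le\alpha\le l+e,\qquad M_{ij}=\sum_sw_se^{-\gamma_s\|x_i-x_j\|^2}.\tag{5}$$

Here $l\in\{-1,0\}^n$, the sum has $O(L^2)$ terms, and the numbers $c_i$, $w_s\ge0$, and $\gamma_s\ge0$ are moderate.

**Proposition 1** *To prove Theorem 1 it suffices, within its time bound, to solve problems of the form (5) and to multiply their matrices by moderate vectors, both to any accuracy $\varepsilon_0$ with $1/\varepsilon_0$ moderate.*

*Proof* Let $K'$ be the quadrature approximation of $K$. Put $\alpha=Dv/\tau$, $c=-\tau d$, and $M=\tau^2(K'+Pee^T)$. The constant $P>0$ is a Gaussian term with exponent zero. The objective of (5) is within $n^2\tau^2\eta$ of $q(v)+\frac P2(d^Tv)^2$. Hence, for any $\varepsilon_1\le1$ with moderate inverse, we can find $0\le v\le\tau e$ with

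$$q(v)+\tfrac P2(d^Tv)^2\le q^*+\varepsilon_1,$$

where $q^*\le0$ is the minimum in (3). Since $q(v)\ge-n\tau$, we have $(d^Tv)^2\le2(n\tau+1)/P$. Scaling down the variables of the heavier class restores $d^Tv=0$ and changes $q$ by at most $(1+n\tau)|d^Tv|$. A moderate $P$ therefore gives a $2\varepsilon_1$-solution $v$ of (3).

Let $w^*$ be optimal in (2). The optimality condition for (3) gives $\frac12\|w-w^*\|^2\le q(v)-q^*$. The objective of (2) is $2n\tau$-Lipschitz in $w$ on the ball $\|w\|\le n\tau$. One product with $K'$ approximates all the values $\langle w,\Phi(x_i)\rangle$, and sorting then finds the best $\beta$ for those values. Taking $\varepsilon_1$ small enough gives an $\varepsilon$-solution of (2). □

## 3 Interior-point methods

Consider (5) with $M$ replaced by any positive semidefinite matrix $A$ with moderate entries. Let $g(\alpha)=A\alpha+c$, and let $\bar g\ge1$ be a moderate bound for $\|g\|_\infty$ on the box.

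A short-step method takes about $\sqrt n$ iterations, so we cannot afford to write down every iterate. We follow the strategy of robust interior-point methods: the Hessian is updated lazily (Cohen et al. [5]), changes are detected over dyadic time windows (see Lee and Vempala [15]), and the iterate is stored implicitly (Dong et al. [8]; Gu et al. [13]). In the variant below, the iterate is always the solution of one explicitly stored linear system.

### 3.1 The linearized barrier

For a coordinate with interval $(l_i,l_i+1)$, suppressing the index, put

$$\psi(a)=\frac1{l_i+1-a}-\frac1{a-l_i},\qquad\sigma(a)=\min\{a-l_i,\ l_i+1-a\}.$$

Then $\sigma^{-1}-2\le|\psi|\le\sigma^{-1}$, $\ \sigma^{-2}\le\psi'\le2\sigma^{-2}$, and $|\psi''|\le2\sigma^{-3}$. For $\mu>0$, we measure centrality by

$$\chi_i(\alpha,\mu)=\sigma(\alpha_i)\bigl(g_i(\alpha)/\mu+\psi(\alpha_i)\bigr).$$

If $|\chi_i|\le1$, substitution gives $g_i(\alpha_i-l_i)\le2\mu$ when $g_i>0$, and $|g_i|(l_i+1-\alpha_i)\le2\mu$ when $g_i<0$. By convexity, a point with $\|\chi\|_\infty\le1$ is a $2n\mu$-solution.

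We linearize $\psi$ at interior points $a_i$, called *anchors*. The *residual* and *deviation* of $\alpha$ are

$$\rho_i=\sigma(a_i)\bigl(g_i(\alpha)/\mu+\psi(a_i)+\psi'(a_i)(\alpha_i-a_i)\bigr),\qquad\delta_i=\frac{\alpha_i-a_i}{\sigma(a_i)}.\tag{6}$$

The anchors and the residual determine $\alpha$ through

$$(A+\Omega)\alpha=r,\qquad\Omega=\operatorname{diag}(\mu\psi'(a_i)),\qquad r_i=\mu\Bigl(\frac{\rho_i}{\sigma(a_i)}-\psi(a_i)+\psi'(a_i)a_i\Bigr)-c_i.\tag{7}$$

With $\Sigma=\operatorname{diag}(\sigma(a_i))$, we have $\Sigma(A+\Omega)\Sigma/\mu\succeq I$. Thus two points with the same anchors satisfy

$$\|\delta-\delta'\|\le\|\rho-\rho'\|.\tag{8}$$

Suppose an anchor moves from $a$ to $a'$, where $|a'-a|\le\xi\sigma(a)$ and $\xi\le1/2$. Define

$$\hat\rho_i=\sigma(a')\bigl(\rho_i/\sigma(a)+\psi(a')-\psi(a)-\psi'(a)(a'-a)\bigr).$$

The residual of the same point $\alpha$ at the new anchor is

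$$\rho_i^{\rm new}=\hat\rho_i+\sigma(a')(\psi'(a')-\psi'(a))(\alpha_i-a').$$

The bounds on $\psi'$ and $\psi''$ give

$$|\hat\rho_i-\rho_i|\le\xi|\rho_i|+12\xi^2,\qquad|\rho_i^{\rm new}-\hat\rho_i|\le4|\alpha_i-a'|/\sigma(a).\tag{9}$$

### 3.2 The recentering iteration

Let $T=2^\ell$ be the least power of two with $T\ge\sqrt n$. Put $\theta=10^{-4}\ell^{-3}$ and $\zeta=e^{-L^2}$.

A *state* assigns to each observation five moderate numbers $\omega_i\ge0$, $r_i^0$, $r_i^1$, $a_i$, and $\sigma_i>0$, with $1/\sigma_i$ moderate. With $\Omega=\operatorname{diag}(\omega_i)$, it defines for $0\le t\le T$

$$\alpha(t)=(A+\Omega)^{-1}(r^0+tr^1),\qquad\delta_i(t)=(\alpha_i(t)-a_i)/\sigma_i.$$

A *solver of cost $\mathcal C$* stores two states. It can be initialized, and can multiply a vector by $A$, in time $n\mathcal C$. It also supports three operations.

- **Update.** Change the five numbers of one observation in one state, in time $\mathcal C$.
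- **Evaluate.** Return $\delta_i(t)$ to within $\zeta$, in time $\mathcal C$.
- **Search.** Given $t$ and $t'$, let $u=\delta(t)-\delta'(t')$, where $\delta'$ belongs to the second state. Return a set containing every $i$ with $|u_i|\ge2\theta$ and no $i$ with $|u_i|<\theta$, in time $\mathcal C(1+\|u\|^2/\theta^2)$.

A *phase* keeps $\mu$ fixed and starts from anchors $a$ with $\|\chi(a,\mu)\|_\infty\le\theta$. The residual is prescribed as

$$\rho(t)=\sum_{h=0}^{\ell}\Bigl(1-\frac{t-t_h}{2^h}\Bigr)u^h,$$

and the iterate is defined by (7). Each vector $u^h$ is an error that is removed at a constant rate over $2^h$ steps. Initially all $t_h$ are zero, $u^\ell=\chi(a,\mu)$, and the other $u^h$ vanish. Thus $\alpha=a$, and the initial deviation $\delta^+(0)$ is zero. For $t=1,\dots,T$ we proceed as follows.

1. Advance the residual to time $t$, and call the resulting deviation $\delta^-(t)$. If $t=T$, evaluate all coordinates of $\alpha$ and stop.
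2. Let $h(t)$ be the largest $h$ such that $2^h$ divides $t$. For each $h\le h(t)$, search $\delta^-(t)-\delta^+(t-2^h)$, and discard indices whose anchors moved strictly between those two times. Let $S_t$ be the union of the remaining sets.
3. For $i\in S_t$, move $a_i$ to the evaluated value of $\alpha_i$. For $h\le h(t)$, set $t_h=t$ and $u^h=0$. Then set $u_i^{h(t)}=\hat\rho_i-\rho_i$ for $i\in S_t$. Call the new deviation $\delta^+(t)$.

The vectors erased in step 3 have coefficient zero at time $t$.

**Proposition 2** *The following statements hold throughout a phase.*

*(a) Step 1 changes $\delta$ by at most $2\theta$ in norm, and $\|\rho\|_\infty\le2\theta$.*

*(b) $\|\delta^-(t)\|_\infty\le9\ell\theta$.*

*(c) $|S_t|\le12\cdot4^{h(t)}$.*

*(d) Each entry of $u^{h(t)}$ set in step 3 has magnitude at most $1300\ell^2\theta^2$.*

*(e) Step 3 changes the deviations outside $S_t$ by at most $\theta$ in norm, and $|\delta_i^+(t)|\le\theta$ for $i\in S_t$.*

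*All states are moderate, and the point returned satisfies $\|\chi\|_\infty\le\theta/2$.*

*Proof* We use induction on $t$. By (c) and (d) at earlier times, step 1 changes $\rho$ by a vector of norm at most

$$\sum_h2^{-h}\|u^h\|\le\theta+1300\sqrt{12}\,\ell^3\theta^2\le2\theta.$$

Likewise $\|\rho\|_\infty\le\theta+1300\ell^3\theta^2\le2\theta$. Now (8) gives (a).

Let $t_*<t$ be the last time at which $a_i$ was set. Split $[t_*,t-1]$ into at most $2\ell$ aligned dyadic intervals. The search at the right end of each interval did not return $i$. By (e), the deviation $\delta_i^+$ therefore changed by at most $3\theta$ over that interval. Hence $|\delta_i^-(t)|\le\theta+6\ell\theta+2\theta$, which gives (b).

On the indices whose anchors stayed fixed inside a window of length $2^h$, the vector searched has norm at most $3\theta2^h$. That window contributes at most $9\cdot4^h$ indices, and summing over $h$ gives (c).

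Statement (d) follows from (9) with $\xi=10\ell\theta$. By the second part of (9), the old iterate has the newly prescribed residual up to $4\zeta$ in each coordinate. By (8), step 3 moves the iterate by at most $4\zeta\sqrt n$ in the new scaled norm. This proves (e).

By (b), the iterates lie in the box. Equation (6) then gives $1-2\sigma(a_i)\le\sigma(a_i)\bar g/\mu+1/2$. A move of an anchor reduces $\sigma$ by at most half. Since we use only values with $\mu$ and $1/\mu$ moderate, the states are moderate.

At time $T$ the residual is zero. Applying (9) with $a'=\alpha_i$ gives $\|\chi(\alpha,\mu)\|_\infty\le12(9\ell\theta)^2\le\theta/10$. The error of evaluation changes $\chi$ by at most $e^{O(L)}\zeta$. □

**Proposition 3** *Given a solver of cost $\mathcal C$, the problem with matrix $A$ can be solved in time $n\mathcal CL^{O(1)}$ to any accuracy $\varepsilon_0$ with $1/\varepsilon_0$ moderate.*

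*Proof* Start at the center of the box with $\mu=\bar g/\theta$. After each phase, divide $\mu$ by $1+\theta/4$. This replaces $\chi_i$ by $(1+\theta/4)\chi_i-(\theta/4)\sigma\psi$, whose magnitude is at most $\theta$. After $O(L/\theta)$ phases we have $2n\mu\le\varepsilon_0$.

In each phase keep $\ell$ solvers. Solver $h$ holds the current state and the state just after the latest multiple of $2^h$. The second state is brought up to date by replaying changes. By (c), there are $O(T^2)=O(n)$ anchor moves. Each causes at most two changes of state: one when the entry of $u^h$ is created and one when it is erased.

Again by (c), at most $6\cdot4^h$ anchors move strictly inside a window of length $2^h$. The vector searched therefore has squared norm $O(\ell^2\theta^24^h)$. There are $T/2^h$ such windows, so all searches together cost $O(\mathcal C\ell^2T^2)$. □

## 4 Low-rank approximations

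We approximate each Gaussian by Taylor polynomials on small cells, as in the fast Gauss transform [12]. Cells as large as the bandwidth would require a degree that is too high when $m$ is large. Constant approximations would require too many cells. We take cells smaller than the bandwidth by a factor $2^j$. A neighborhood then contains about $2^{j\kappa}$ cells, each with $m^{O(L/j)}$ coefficients, and we choose $j$ to balance these numbers.

Let $W=1+\sum_sw_s$, let $\varepsilon_0\le1$ be the accuracy required in (5), and set

$$\lambda=8+\log\frac{n^2W}{\varepsilon_0},\qquad j=6+\Bigl\lfloor\sqrt{\frac{L\log m}{\kappa}}\Bigr\rfloor,\qquad p=\Bigl\lceil\frac{6(\lambda+1)}j\Bigr\rceil,\qquad R=L^5.$$

Our unit of cost is $B=(2^jL)^\kappa(m+1)^p$. Since $\lambda=O(L)$ and $\log m\le L$,

$$\log B=O\bigl(\sqrt{\kappa L\log m}+\kappa\log L\bigr).\tag{10}$$

Assign each Gaussian in (5) to the least *level* $k\ge0$ with $\gamma_s\le4^k$. The highest level is $H=O(L)$.

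An *$r$-net* is a set of observations, more than $r$ apart, that has a point within $r$ of every observation. We use nested nets $Z_0\subset\dots\subset Z_H$, where $Z_k$ is a $2^{-k-j}$-net. Each point of $Z_{k+1}$ has a parent in $Z_k$ within $2^{-k-j}$, and each observation is attached to a point of $Z_H$ within $2^{-H-j}$. An observation is then within $2^{1-k-j}$ of its ancestor in $Z_k$. By (4),

$$\text{a ball of radius }O(R)2^{-k}\text{ contains }B^{O(1)}\text{ points of }Z_k.\tag{11}$$

The nets and the lists of these neighbors can be built in time $nB^{O(1)}$ by the usual refinement (compare Krauthgamer and Lee [14]). Begin with the $1$-net $\{x_1\}$. To pass from radius $r$ to $r/2$, scan the observations and add each one that is not yet covered. Two observations within $Sr/2$ of each other, where $S\ge4$, have representatives in the old net within $Sr$. Thus the covering tests and the new lists require only the children of old neighbors.

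Let $\phi(x)$ be the vector of monomials of degree less than $p$. Its length is at most $(m+1)^p$. Let $U_k$ have one block of columns for each point of $Z_k$, with row $i$ equal to $\phi(x_i)^T$ in the block of the ancestor of $x_i$ and zero elsewhere. Then

$$U_{k-1}=U_kJ_k,$$

where $J_k$ copies the coefficients of each parent to its children.

**Proposition 4** *Let $M_k$ be the part of $M$ at level $k$, and let $W_k$ be its total weight. In time $nB^{O(1)}$ one can construct symmetric matrices $C_k$ with entries of magnitude $e^{O(L^2)}$ such that*

$$\bigl|(U_kC_kU_k^T-M_k)_{ii'}\bigr|\le W_k\exp\bigl(-\lambda-2^k\|x_i-x_{i'}\|\bigr).\tag{12}$$

*The block $(z,z')$ of $C_k$ vanishes if $\|z-z'\|>(\lambda+1)2^{-k}$.*

*Proof* It suffices to treat one Gaussian of weight one. We have

$$e^{-\gamma\|u\|^2}=\mathbb E\,e^{\mathrm i\xi^Tu},\qquad\xi\sim N(0,2\gamma I).\tag{13}$$

Hence its derivatives of order $p$ along any unit vector are bounded by $(2\gamma)^{p/2}p!$.

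If $\|z-z'\|\le(\lambda+1)2^{-k}$, take the Taylor polynomial of degree $p-1$ at $u=z-z'$. Substitute $u=x-y$ and write the result as $\phi(x)^TC_k(z,z')\phi(y)$. The Gaussian is even, so $C_k$ is symmetric. For descendants $x$ of $z$ and $y$ of $z'$, the remainder is at most

$$\bigl(\sqrt{2\gamma}\;2^{2-k-j}\bigr)^p\le2^{-jp/2}\le e^{-2\lambda-2}.$$

Since $2^k\|x-y\|\le\lambda+2$, this gives (12).

Set every other block to zero. For such a block we have $k\ge1$, $\gamma>4^{k-1}$, and $b=2^k\|x-y\|\ge\lambda\ge8$. The omitted entry is at most $e^{-b^2/4}\le e^{-\lambda-b}$.

By (13), each Taylor coefficient is at most $(1+2\gamma)^p$. Expanding a monomial in $x-y-(z-z')$ gives coefficients of total magnitude at most $3^p$. This proves the bound on the entries. Each block is computed by truncated power series arithmetic in time $B^{O(1)}$, and (11) bounds the number of blocks. □

We apply Sect. 3 to

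$$A=\omega_0I+\sum_{k=0}^HU_kC_kU_k^T,\qquad\omega_0=4nWe^{-\lambda}.\tag{14}$$

By (12), $A$ is positive definite and $\|A-M\|\le5nWe^{-\lambda}$. Replacing $M$ by $A$ changes the objective on the box by less than $\varepsilon_0/4$. A product with $A$ costs $nB^{O(1)}$.

## 5 A multilevel linear solver

Recursive use of the SMW formula is familiar from fast direct solvers; see, for example, Yu et al. [22]. In our setting neighboring cells interact, and elimination creates dense matrices. We show that these matrices are almost local for every diagonal $\Omega\succeq0$. This uniformity is needed because the interior-point weights differ widely in size.

### 5.1 The elimination

Define $A_{H+1}=\omega_0I+\Omega$ and $A_k=A_{k+1}+U_kC_kU_k^T$, so that $A_0=A+\Omega$. By (12), every $A_k\succeq\omega_0I/2$. For a right-hand side $r$, put

$$G_k=U_k^TA_{k+1}^{-1}U_k,\qquad b_k=U_k^TA_{k+1}^{-1}r,\qquad E_k=I-C_kU_k^TA_k^{-1}U_k.\tag{15}$$

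Multiplication by $A_k$ verifies that $A_{k+1}^{-1}U_k=A_k^{-1}U_k(I+C_kG_k)$. It follows that

$$E_k=(I+C_kG_k)^{-1},\qquad G_{k-1}=J_k^TG_kE_kJ_k,\qquad b_{k-1}=J_k^TE_k^Tb_k.\tag{16}$$

Let $\alpha=A_0^{-1}r$, and define $y_k=J_ky_{k-1}+C_kU_k^T\alpha$, omitting the first term when $k=0$. Then $A_{k+1}\alpha=r-U_ky_k$, and so $U_k^T\alpha=b_k-G_ky_k$. Consequently,

$$y_k=E_k(J_ky_{k-1}+C_kb_k),\qquad\alpha=A_{H+1}^{-1}(r-U_Hy_H).\tag{17}$$

### 5.2 Analysis of the elimination

The next proof uses the exponential conjugation of Combes and Thomas [6]. The rate of decay does not depend on $m$, $\kappa$, or $\Omega$.

**Proposition 5** *For $1\le k\le H$,*

$$|(A_k^{-1})_{ii'}|\le\frac2{\omega_0}\exp\Bigl(-\frac{2^{k-1}\|x_i-x_{i'}\|}{\sqrt\lambda}\Bigr).$$

*Proof* Fix $b\in\mathbb R^m$ with $\|b\|\le2^{k-1}/\sqrt\lambda$. For a matrix $X$, let $X^b$ have entries $X_{ii'}\exp(b^T(x_i-x_{i'}))$. This is a diagonal similarity, and it leaves diagonal matrices unchanged.

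Let $X$ be the matrix of a Gaussian at level $k$ or higher. Its exponent satisfies $\|b\|^2\le\gamma/\lambda$. Completing the square and using (13), we find for every real unit vector $u$ that

$$u^TX^bu=e^{\|b\|^2/(4\gamma)}\;\mathbb E\Bigl[\Bigl|\sum_iu_ie^{\mathrm i\xi^Tx_i}\Bigr|^2\cos\frac{\xi^Tb}{2\gamma}\Bigr].$$

The squared modulus is at most $n$. The argument of the cosine is a centered normal variable with variance at most $1/(2\lambda)$. The cosine is therefore negative with probability at most $2e^{-\pi^2\lambda/4}$. Hence

$$u^TX^bu\ge-2e^{1/4}ne^{-\pi^2\lambda/4}\ge-ne^{-\lambda}.$$

By (12), the conjugated approximation errors at these levels have total norm at most $nWe^{-\lambda}$. Thus $u^TA_k^bu\ge\omega_0-2nWe^{-\lambda}=\omega_0/2$. It follows that $(A_k^{-1})^b=(A_k^b)^{-1}$ has norm at most $2/\omega_0$. Now take $b$ of maximal length in the direction of $x_i-x_{i'}$. □

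For a block matrix indexed by $Z_k$, let $[\,\cdot\,]$ erase the blocks whose points are more than $R2^{-k}$ apart. We replace (16) and (17) by local computations.

- Start from the exact $\tilde G_H=G_H$, which is block diagonal, and $\tilde b_H=b_H$.
- For a coordinate vector $f$ in the block of $z\in Z_k$, let the corresponding column of $\tilde E_k$ minimize $\|(I+C_k\tilde G_k)y-f\|$ over vectors $y$ supported within $R2^{-k}$ of $z$.
- Put $\tilde G_{k-1}=[J_k^T\tilde G_k\tilde E_kJ_k]$ and $\tilde b_{k-1}=J_k^T\tilde E_k^T\tilde b_k$.
- Define $\tilde y_k$ and $\tilde\alpha$ by (17), using $\tilde E_k$ and $\tilde b_k$.

**Proposition 6** *For moderate $r$, these quantities are well defined and $\|\tilde\alpha-\alpha\|\le e^{-L^3}$.*

*Proof* By their definitions, all the exact quantities in Sect. 5.1, and the matrices $E_k^{-1}$, have dimensions and norms at most some $N=e^{O(L^2)}$. Formula (15), Proposition 5, and the sparsity of $C_k$ give

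$$\|G_k-[G_k]\|+\|E_k-[E_k]\|\le N^{O(1)}\exp\Bigl(-\frac{R-\lambda-2}{2\sqrt\lambda}\Bigr)\le e^{-L^4}.$$

At level zero nothing is erased, because the diameter is at most one.

Put $\epsilon_k=e^{-L^4}+\|\tilde G_k-G_k\|$, and suppose that $\epsilon_k\le e^{-L^4/2}$. The matrix $I+C_k\tilde G_k$ is within $N\epsilon_k$ of $E_k^{-1}$, so its least singular value is at least $1/(2N)$. Each least-squares problem thus has a unique solution.

The corresponding column of $[E_k]$ is admissible and has residual at most $N^{O(1)}\epsilon_k$. The minimizer has no larger residual, so the two columns differ by at most $N^{O(1)}\epsilon_k$. Therefore

$$\|\tilde E_k-E_k\|\le N^{O(1)}\epsilon_k,\qquad\epsilon_{k-1}\le N^{O(1)}\epsilon_k.$$

Since $\epsilon_H=e^{-L^4}$ and $H=O(L)$, induction gives $\epsilon_k\le e^{O(L^3)-L^4}$ and justifies the supposition. The recurrences for $\tilde b_k$ and $\tilde y_k$ add $O(L)$ further stages, each magnifying errors by at most $N^{O(1)}$. The final error is $e^{O(L^3)-L^4}$. □

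The very small tolerance $e^{-L^4}$ affects only the radius $R$. It does not affect the degree $p$, because Proposition 5 concerns the approximate matrices themselves. This is why the decaying factor in (12) is needed.

### 5.3 Updates and searches

**Proposition 7** *The matrix (14) has a solver of cost $B^{O(1)}$.*

*Proof* For each of the two states, store $\tilde G_k$, $\tilde E_k$, and the two vectors $\tilde b_k$ belonging to $r^0$ and $r^1$. Arrange the observations attached to each point of $Z_H$ in a balanced binary tree, and store in it the partial sums that make up $G_H$ and $b_H$.

The data stored at a point of $Z_k$ are computed from data at levels $k$ and $k+1$ within distance $O(R)2^{-k}$. A change at $x_i$ therefore affects level $k$ only within distance

$$\sum_{k'\ge k}O(R)2^{-k'}=O(R)2^{-k}$$

of $x_i$. By (11), recomputing the affected data from level $H$ to level zero takes time $B^{O(1)}$. Computing all the data takes time $nB^{O(1)}$.

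For $z\in Z_k$, let $Y(z)$ be the restriction of $\tilde y_k$ to the net points within $2R2^{-k}$ of $z$. By (17), these entries involve $\tilde y_{k-1}$ only within

$$(3R+1)2^{-k}\le2R2^{-(k-1)}$$

of the parent $z'$ of $z$. Thus $Y(z)$ is an affine function of $Y(z')$ and $t$, whose coefficients are obtained from nearby stored data. The vector $\tilde y_0$ has length $B^{O(1)}$ and is computed directly. To evaluate $\delta_i(t)$, descend through the ancestors of $x_i$. Proposition 6 gives the required accuracy.

For searching, let $\tilde\delta$ be the deviation defined by $\tilde\alpha$. At each $z$, store

$$\sum_{i\text{ below }z}\bigl(\tilde\delta_i(t)-\tilde\delta'_i(t')\bigr)^2$$

as a quadratic polynomial in the $B^{O(1)}$ formal variables $Y(z)$, $Y'(z)$, $t$, and $t'$. Do the same at the nodes of the binary trees. For a single observation, the polynomial comes from the last formula in (17). At any other node, it is obtained from the polynomials of the children by affine substitution and addition. These dependencies are local in the same sense as before, so an update still costs $B^{O(1)}$.

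A search starts from $Z_0$ and enters only nodes at which the polynomial has value at least $(3\theta/2)^2$. The observations reached form a valid answer. Nodes at the same depth have disjoint sets of descendants, so only $O(1+\|\delta(t)-\delta'(t')\|^2/\theta^2)$ of them are entered. The depth is $O(L)$, and examining the children of a node costs $B^{O(1)}$. □

*Proof of Theorem 1* Propositions 3 and 7 solve the problem with matrix (14), and hence (5), in $nB^{O(1)}$ operations. Apply Proposition 1 and (10).

It remains to consider rounding. Every number in the solver is recomputed from its current inputs, so errors do not accumulate over updates. Each is obtained from the state in $O(L)$ stages, and each stage magnifies errors by at most $\exp(L^{O(1)})$. For the least-squares stages this follows from the singular value bound in Proposition 6. Thus $L^{O(1)}$ bits suffice for the tolerances of evaluation and search. In Sect. 3, rounding a newly set entry of $u^h$ adds at most $\zeta$ to the residual mismatch, which is absorbed in Proposition 2. Since $L\le B$, the bit cost has the same form. □

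*Proof of Corollary 1* Let $\eta=n^{-C}$ for a large constant $C$. Expand the map by Taylor's theorem on a grid of mesh proportional to $\eta^{1/\nu}$. The coefficients span a subspace of dimension $r=O(\eta^{-\kappa/\nu})$ that lies within $\eta$ of every observation.

Apply $2r$ steps of pivoted Gram–Schmidt to the observations, stopping earlier if all residuals vanish. This costs $O(nmr)$. We bound the error by a determinant comparison, as in DeVore et al. [7]. The matrix of the $2r$ chosen observations has $r$ singular values at most $\sqrt{2r}$ and $r$ more at most $\sqrt{2r}\,\eta$. Their product is the product of the pivots, which are nonincreasing. The last pivot, and hence every remaining residual, is therefore at most $\sqrt{2r\eta}=O(\eta^{1/4})$.

Project the data onto the computed subspace. For large $C$, nonzero distances change by at most a factor of two, so the doubling dimension is $O(\kappa)$. The Gaussians in (5) have moderate exponents, so the entries of their matrices change by less than the accuracy needed in Proposition 1. Now use the algorithm of Theorem 1 with at most $\min(2r,n)$ features. Since $\log r=O((\kappa/\nu)\log n)$, the stated bound follows. □

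## 6 Lower bounds

We construct an SVM in which a known vertex of the box is optimal exactly when there is no orthogonal pair. The vectors are encoded in tiny perturbations of a low-dimensional set. The encoding splits their coordinates into groups, a standard device in such reductions (compare Ahle et al. [1]).

### 6.1 The construction

We may assume $\delta\le1/2$. Let $c$ be the constant given by the conjecture for $\delta/2$, and let $a_1,\dots,a_N$ and $b_1,\dots,b_N$ be an instance with $N$ large. Put $n=\lceil N^{1+\delta/4}\rceil$ and evaluate $m$, $\kappa$, and $L$ at $n$. Notation introduced below is local to this section, and implied constants may depend on $c$.

Split the coordinates, padded with zeros, into $k=O(\log N/\log m)$ groups of $\lfloor\frac14\log_2m\rfloor$ bits. A group has $Q\le m^{1/4}$ possible patterns. Let $u_g(a)\in\{0,1\}^Q$ indicate the pattern of $a$ in group $g$. Let $y_g(b)\in\{0,1\}^Q$ indicate all patterns orthogonal to that of $b$. Then $y_g(b)\ne0$, and

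$$\prod_{g=1}^ku_g(a)^Ty_g(b)=\begin{cases}1&\text{if }a^Tb=0,\\0&\text{otherwise.}\end{cases}$$

Define

$$\kappa'=\min\{k,\lfloor\kappa/13\rfloor\},\qquad r=\lceil N^{1/\kappa'}\rceil,\qquad h=\frac1{2rk},\qquad s=\frac h{50kQ},$$

$$\vartheta=\frac1{2kQ},\qquad s_g=s\,\vartheta^{\lceil g/\kappa'\rceil},\qquad\eta=\frac1{24}\prod_{g=1}^k(ss_g).$$

Choose $N$ points of the grid $h\{0,\dots,r-1\}^{\kappa'}$. Append one coordinate to each, obtaining $p_1,\dots,p_N\in\mathbb R^{\kappa'+1}$ with $\|p_i\|^2=1-ks^2$. Let $p_0$ be a unit coordinate vector.

An observation has the form $(t,p,\xi)\in\mathbb R\times\mathbb R^{\kappa'+1}\times\mathbb R^{kQ}$. We call $(t,p)$ its *base* and $\xi$ its *tail*. The table lists the observations and a candidate solution $v^0$.

| Type | Position | Label | $v^0$ |
|---|---|---|---|
| Two poles | $(\pm\frac1{20},\,0,\,0)$ | $\pm1$ | $\tau$ |
| Sources, for $j\le N$ and $\sigma\in\{\pm1\}^k$ | $(0,\,p_j,\,(\sigma_gs_gy_g(b_j))_g)$ | $-\sigma_1\cdots\sigma_k$ | $\tau$ |
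| Positive probes, for $i\le N$ | $(1,\,p_i,\,(su_g(a_i))_g)$ | $+1$ | $0$ |
| Negative probe | $(-1,\,p_0,\,0)$ | $-1$ | $0$ |

Since $2^k=N^{o(1)}$, there are fewer than $n$ observations. We repeat the negative probe until there are exactly $n$. Since $k=O(\sqrt m)$, there are at most $m$ features. The labels of the poles and sources sum to zero, so $v^0$ is feasible.

Let $F(x)=\sum_iv_i^0d_i\exp(-\|x-x_i\|^2)$. The poles contribute $\pm\tau c_0$ to $F$ at the probes, with the sign of the label, where

$$c_0=2e^{-2-1/400}\sinh(1/10)=0.0270\ldots$$

Choose $\tau=(1+2\eta)/c_0$, so that $36<\tau<40$. Round $\tau$ and the last coordinates of the $p_i$ to $O(\log(1/\eta))$ bits, so that these contributions have magnitude in $[1+\eta,1+3\eta]$. All the data are now rational.

### 6.2 Analysis of the construction

**Proposition 8** *The observations have doubling dimension at most $\kappa$.*

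*Proof* Distinct bases are at least $h$ apart, and every tail has norm at most $h/50$. Consider the observations in a ball of radius $\varrho$ about one of them. It suffices to split them into $2^{13\kappa'}$ sets of diameter at most $\varrho/2$.

If $\varrho\ge h$, cover the ball of their bases in $\mathbb R^{\kappa'+2}$ by $17^{\kappa'+2}\le2^{13\kappa'}$ balls of radius $\varrho/8$. Each corresponding set of observations has diameter at most $\varrho/4+h/25\le\varrho/2$.

If $\varrho<h$, all the observations share one base. Only the sources belonging to one $j$ need attention. Divide the signs into blocks according to $\lceil g/\kappa'\rceil$. Two sources whose signs first differ in block $t$ are at distance between $2s\vartheta^t$ and $2s\vartheta^t\sqrt{kQ}$.

Let $t\ge1$ be least with $2s\vartheta^t\le\varrho$. The sources in the ball agree in all earlier blocks. Splitting them by the signs in block $t$, if there is such a block, gives at most $2^{\kappa'}$ sets. Each has diameter at most $2s\vartheta^{t+1}\sqrt{kQ}\le\varrho/2$. □

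**Proposition 9** *Let $v$ be an $\varepsilon$-solution of (3), where $\varepsilon=\eta^3/8$. If there is no orthogonal pair, then $\|v-v^0\|_1\le\eta^2/8$. Otherwise $\|v-v^0\|_1\ge\eta^2/4$.*

*Proof* Summing over the signs shows that the sources contribute

$$-\tau\sum_{j=1}^N\exp\Bigl(-t^2-\|p-p_j\|^2-\|\xi\|^2-\sum_gs_g^2\|y_g(b_j)\|^2\Bigr)\prod_{g=1}^k2\sinh\bigl(2s_g\,\xi_g^Ty_g(b_j)\bigr)\tag{18}$$

to $F(t,p,\xi)$. This vanishes at the poles and at the negative probe. At any observation, each factor of the product has magnitude at most $5s^2Q\le1/(2000r^2)$. Since $N\le r^k$, the magnitude of (18) is at most $1/50$.

At positive probe $i$, term $j$ vanishes unless $a_i^Tb_j=0$, and all nonzero terms have the same sign. If such a $j$ exists, then (18) is at most

$$-36e^{-6}\prod_g(4ss_g)\le-8\eta.$$

The gradient of $q$ at $v^0$ has entries $d_iF(x_i)-1$. The poles contribute zero to $F$ at a source, and contribute $\pm\tau(1-e^{-1/100})$ at a pole. Hence the gradient entries at poles and sources are at most $-1/2$. All gradient entries have magnitude at most $2$.

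Suppose there is no orthogonal pair. Then every probe has gradient entry at least $\eta$. By convexity,

$$q(v)-q(v^0)\ge\eta\|v-v^0\|_1$$

throughout the box. Thus $v^0$ is optimal, and $\|v-v^0\|_1\le\varepsilon/\eta$.

Suppose instead that $a_i^Tb_j=0$. The gradient entries at positive probe $i$ and at a negative probe sum to at most $3\eta-8\eta+3\eta=-2\eta$. Raising both variables by $\eta$ preserves feasibility and changes $q$ by at most $-2\eta^2+\eta^2$. Therefore $q(v)\le q(v^0)-\eta^2/2$. Convexity also gives $q(v)\ge q(v^0)-2\|v-v^0\|_1$, and the claim follows. □

*Proof of Theorem 2* We have $k\log(2kQ)=O(\log N)$ and $\log r\le1+(\log N)/\kappa'$. Consequently,

$$\log\frac1\eta=O\Bigl(\frac{k\log N}{\kappa'}+\log N\Bigr)=O\Bigl(\frac{\log^2n}{\kappa\log m}+\log n\Bigr).$$

The diameter is bounded, and all nonzero distances exceed $\eta$. For large $C$, the precision parameter of the instance is therefore at most $L$. Proposition 8 bounds its doubling dimension.

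The instance can be written down in time $n^{5/4+o(1)}$. By Proposition 9, an algorithm running in time $O(n^{2-\delta})$ would decide the orthogonal vectors instance in time $O(N^{2-\delta/2})$. This contradicts the choice of $c$. □

## 7 Discussion

Gertz and Griffin asked how useful low-rank approximations can be to an interior-point method with a nonlinear kernel. When they are applied locally and at every scale, they give almost-linear training time for all radial kernels, provided that $\log^2n\le m\le n$ and $\kappa L\log m=o(\log^2n)$. Under the orthogonal vectors conjecture, and within the range of Theorem 2, no algorithm for the Gaussian kernel substantially improves on quadratic time beyond this threshold. The lower bound applies equally to active-set and decomposition methods, and it concerns the dual solution itself.

The results are asymptotic. We have not optimized the powers of $B$ and $L$, and the method as described is not a practical code. The threshold is shown to be sharp only for $m\ge\log^2n$. With fewer features, the term $\kappa\log L$ may be unnecessary. Theorem 2 is proved for the Gaussian kernel only, and it does not determine the best exponent inside the transition region.

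The number of sequential iterations is still about $\sqrt n$, although their average cost is far below $n$ in the almost-linear regime. We leave open whether the same total work can be achieved with $n^{o(1)}$ parallel depth for every radial kernel.

## References

1. Ahle, T.D., Pagh, R., Razenshteyn, I., Silvestri, F.: On the complexity of inner product similarity join. In: Proc. PODS (2016)
2. Alman, J., Chu, T., Schild, A., Song, Z.: Algorithms and hardness for linear algebra on geometric graphs. In: Proc. FOCS (2020)
3. Backurs, A., Indyk, P., Schmidt, L.: On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. In: Proc. NIPS (2017)
4. Cipolla, S., Gondzio, J.: Training very large scale nonlinear SVMs using alternating direction method of multipliers coupled with the hierarchically semi-separable kernel approximations. arXiv:2108.04167
5. Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. J. ACM **68** (2021)
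6. Combes, J.M., Thomas, L.: Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Commun. Math. Phys. **34**, 251–270 (1973)
7. DeVore, R., Petrova, G., Wojtaszczyk, P.: Greedy algorithms for reduced bases in Banach spaces. Constr. Approx. **37**, 455–466 (2013)
8. Dong, S., Lee, Y.T., Ye, G.: A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In: Proc. STOC (2021)
9. Ferris, M.C., Munson, T.S.: Interior point methods for massive support vector machines. SIAM J. Optim. **13**, 783–804 (2003)
10. Fine, S., Scheinberg, K.: Efficient SVM training using low-rank kernel representations. J. Mach. Learn. Res. **2**, 243–264 (2001)
11. Gertz, E.M., Griffin, J.D.: Using an iterative linear solver in an interior-point method for generating support vector machines. Comput. Optim. Appl. **47**, 431–453 (2010)
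12. Greengard, L., Strain, J.: The fast Gauss transform. SIAM J. Sci. Stat. Comput. **12**, 79–94 (1991)
13. Gu, Y., Song, Z., Zhang, L.: Faster algorithms for structured linear and kernel support vector machines. arXiv:2307.07735
14. Krauthgamer, R., Lee, J.R.: Navigating nets: simple algorithms for proximity search. In: Proc. SODA (2004)
15. Lee, Y.T., Vempala, S.S.: Tutorial on the robust interior point method. arXiv:2108.04734
16. Ram, P., Lee, D., March, W.B., Gray, A.G.: Linear-time algorithms for pairwise statistical problems. In: Proc. NIPS (2009)
17. Rubinstein, A.: Hardness of approximate nearest neighbor search. arXiv:1803.00904
18. Schäfer, F., Sullivan, T.J., Owhadi, H.: Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. arXiv:1706.02205
19. Schoenberg, I.J.: Metric spaces and completely monotone functions. Ann. Math. **39**, 811–841 (1938)
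20. Wagner, T., Pearson, J.W., Stoll, M.: A preconditioned interior point method for support vector machines using an ANOVA-decomposition and NFFT-based matrix-vector products. arXiv:2312.00538
21. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. **348**, 357–365 (2005)
22. Yu, C.D., March, W.B., Xiao, B., Biros, G.: Inv-ASKIT: a parallel fast direct solver for kernel matrices. arXiv:1602.01376
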